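# Group-Blind Multi Stage Screening: When Can a Fair Pipeline Use Its Tests at All?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a firm that screens applicants with a fixed sequence of tests. It must satisfy Equal Opportunity and may not look at group membership. It can always comply by ignoring the tests, and Blum, Stangl and Vakilian observed that it sometimes has no other option. We ask whether the firm can recognize this situation.

We answer the question for every number of groups. It can be decided in polynomial time for up to three groups, is NP-hard for four or more, and is complete for the existential theory of the reals when the number of groups is part of the input. In the last case, the non-trivial fair policies can form a copy of any compact semialgebraic set. With five groups it is already NP-hard to tell a pipeline whose tests must all be ignored from one that has a fair policy with precision 1 and recall 0.99.

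For efficiency, the threshold comes one group earlier. We give an exactly fair FPTAS for two groups, and show that for three groups no polynomial-time algorithm has a better approximation ratio for precision than ignoring the tests, unless P = NP. Finally, we show that one random draw per applicant, shared by all stages, restores tractability for any fixed number of groups when recall is not too small.

## 1 Introduction

Consider a hiring process in which applicants take several cheap tests before an expensive interview. The tests are already in place, and their pass rates differ between demographic groups. The firm controls only the probabilities with which those who pass or fail each test move on. A regulator requires Equal Opportunity [13]: a qualified applicant's chance of an interview must not depend on their group. This is the model of Blum, Stangl and Vakilian [4], who showed how to optimize the process when each group can have its own promotion probabilities.

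Now suppose that the same probabilities must apply to everyone. A test that favors one group can then be used only if other tests offset it. With a single biased test nothing can do so, and the only fair process is a lottery [4, Section 5.1]. With several tests the biases may or may not cancel.

A firm might therefore tell the regulator that its tests cannot be used in any way that is both blind and fair. We ask whether this claim can be checked and, when it is false, whether a good policy can be found.

### 1.1 Our Results

Call a pipeline *usable* if some group-blind Equal Opportunity policy is not a lottery. We find two sharp thresholds in the number of groups. In the table, "beating bypass" means achieving a better constant approximation ratio than the policy that interviews everyone.

| Groups | Deciding usability | Maximizing $(1-\alpha)\,\mathrm{recall}+\alpha\,\mathrm{precision}$ |
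|---|---|---|
| 2 | polynomial (Thm 3.1) | FPTAS (Thm 5.2) |
| 3 | polynomial (Thm 3.1) | beating bypass is NP-hard for $\alpha=1$ (Thm 5.1) |
| 4 | NP-hard (Thm 3.3) | as for 3 |
| 5 or more | NP-hard | beating bypass is NP-hard for every $\alpha>0$ (Thm 3.4) |
| part of the input | $\exists\mathbb R$-complete (Cor 4.2) | beating bypass is $\exists\mathbb R$-hard for every $\alpha>0$ |

The last row follows from a universality theorem. The set of fair policies was known to be non-convex [4]. We show that under blindness its non-trivial part can have the topology of any compact semialgebraic set. The only useful policy may also need probabilities of arbitrarily high algebraic degree.

We then consider two changes to the model. If each applicant can be assigned at random to one of several blind policies, exact fairness can be achieved efficiently, up to a small additive loss in the error rates, for any fixed number of groups (Theorem 6.1). If exact equality is relaxed to a four-fifths rule, the problem remains hard when there are many groups (Theorem 6.2).

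### 1.2 Related Work

The closest work is [4]. For group-aware policies it gives a closed-form precision maximizer and an FPTAS for combinations of precision and recall. It proves no computational hardness. Its appendix also states an FPTAS for blind policies with any constant number of groups. Our results show that this statement cannot hold with exact Equal Opportunity unless P = NP (Remark 1). Theorems 5.2 and 6.1 give two settings in which an exactly fair algorithm does exist.

Bower et al. [6] and Dwork and Ilvento [9] study whether fairness survives the composition of stages. Cohen, Lipton and Mansour [7] show that a common rule produces unequal error rates when tests are noisier for one group. Emelianov et al. [10] optimize fair multistage selection with a linear program, including when the sensitive attribute is unused. Their policies see all earlier features, and their program has exponential size in the number of features.

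Kleinberg, Mullainathan and Raghavan [16] ask an analogous question for risk scores, namely whether a non-trivial fair score exists. They prove NP-completeness when applicants with the same features may not be split at random. Our policies randomize freely, so any discreteness must be forced by Equal Opportunity itself. Other hardness results concern learning a fair predictor [20] and repairing a calibrated screening classifier [18].

Universality theorems go back to Mnëv [17], and Datta [8] proved one for Nash equilibria. Related hardness results are known for stochastic controllers [19] and parametric Markov models [15]. Our setting is more restrictive in two ways: each constraint is a single product of univariate affine factors, and a trivial solution is always present.

Our algorithms use standard state trimming [14], maximum-volume bases [3] and the idea of $\epsilon$-kernels [2]. Fu [11] compresses a convex body one coordinate at a time to approximate total variation distance, and the compression in Theorem 6.1 is of the same kind. What we add in both algorithms is the step that makes fairness exact.

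### 1.3 Roadmap

Section 2 sets up the model. Section 3 decides usability for a fixed number of groups, and Section 4 proves universality. Section 5 treats efficiency, with two lemmas deferred to Appendix A. Section 6 covers the alternate models.

## 2 Preliminaries

### 2.1 Definitions

There are $m$ disjoint groups and $k\ge1$ tests. A fraction $q_X>0$ of the population is qualified and in group $X$, and a fraction $u_X>0$ is unqualified and in $X$. The overall base rate is $Q=\sum_Xq_X$.

Qualified and unqualified members of $X$ pass test $j$ with probabilities $\tau^j_{X1}>\tau^j_{X0}\ge0$, independently across tests. All inputs are rationals written in binary.

**Definition 2.1 (Blind Policy).** A *policy* promotes an applicant at stage $j$ with probability $\pi^j_1$ after a pass and $\pi^j_0$ after a fail, whatever their group. Its stage rates are
$$M^j_X=\pi_0^j+(\pi_1^j-\pi_0^j)\tau^j_{X1},\qquad N^j_X=\pi_0^j+(\pi_1^j-\pi_0^j)\tau^j_{X0}.$$
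Its true and false positive rates are $M_X=\prod_jM_X^j$ and $N_X=\prod_jN^j_X$.

**Definition 2.2 (Fairness and Efficiency).** A policy is *fair* if all $M_X$ have the same positive value, called its *recall*. Its *precision* is $\sum_Xq_XM_X/\sum_X(q_XM_X+u_XN_X)$. For $\alpha\in[0,1]$, let $f_\alpha=(1-\alpha)\,\mathrm{recall}+\alpha\,\mathrm{precision}$.

Scaling up a pair $(\pi^j_1,\pi^j_0)$ preserves fairness and precision and raises recall. Unless stated otherwise, we therefore normalize so that $\max(\pi_1^j,\pi_0^j)=1$. The pair $(1,1)$ *bypasses* a test, and $(1,0)$ *fully uses* it. The policy $\mathsf{bypass}$ bypasses every test. It is fair, with recall 1 and precision $Q$.

A pipeline is *clean* if every $\tau^j_{X0}$ is 0. In a clean pipeline, a fair policy that fully uses some test has precision 1 and even satisfies Equalized Odds. All our hard instances are clean, so we specify only their qualified pass rates. They work for any choice of $q_X$ and $u_X$, and we regard $Q$ as a fixed constant. Hardness for $m$ groups extends to more groups by duplicating one.

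### 2.2 Formal Problem Statement and an Illustrative Example

Let $\mathcal F$ be the set of normalized fair policies. The pipeline is **usable** if $\mathcal F\ne\{\mathsf{bypass}\}$.

Fix a reference group $A$. For a policy with $M_A>0$, put
$$\tau_j=\tau^j_{A1},\qquad c_{Xj}=\tau^j_{X1}/\tau_j-1,\qquad s_j=1-\pi_0^j/M_A^j .$$
Direct substitution gives the following.

**Observation 2.3.** The number $s_j$ parametrizes the normalized pairs with $M_A^j>0$ homeomorphically. Its range is $[-\tau_j/(1-\tau_j),\,1]$, read as $(-\infty,1]$ if $\tau_j=1$. Bypassing is $s_j=0$ and full use is $s_j=1$. Moreover,
$$\frac{M_X^j}{M^j_A}=1+c_{Xj}s_j,\qquad \frac1{M_A^j}=\begin{cases}1+s_j(1-\tau_j)/\tau_j&s_j\ge0,\\ 1-s_j&s_j\le 0.\end{cases}$$
Thus $\mathcal F$ is the set of solutions, within these ranges, of
$$\prod_j(1+c_{Xj}s_j)=1\qquad\text{for all }X\neq A. \tag{1}$$
At a solution, every factor is positive. Any rational matrix $(c_{Xj})_{X\ne A}$ with entries above $-1$ comes from a clean pipeline: set $c_{Aj}=0$ and $\tau_j=1/\max_X(1+c_{Xj})$.

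**An intermediate group can make the tests useless.** Suppose the qualified members of groups $B$ and $C$ pass two tests at rates $(1,\frac12)$ and $(\frac12,1)$. Neither test is usable alone, but fully using both is fair.

Now add a group $A$ with rates $(\frac34,\frac34)$. Multiplying the two equations (1) gives $(1-s_1^2/9)(1-s_2^2/9)=1$, with both factors positive. Only $\mathsf{bypass}$ remains.

## 3 Deciding Usability for a Fixed Number of Groups

### 3.1 Up to Three Groups

We begin with the easy side of the threshold. For three groups and at least three tests, an intermediate group as in the example is the only obstruction.

**Theorem 3.1 (Three Groups).** *For $m\le3$, usability can be decided in polynomial time.*

*Proof.* Merge groups whose qualified pass rates agree on all tests. If some test has the same qualified pass rate for all groups, then using only that test is fair. So assume that $m\ge2$ and that the $(m-1)\times k$ matrix $c=(c_{Xj})$ has no zero column.

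Suppose $c$ has rank $m-1$ and $k\ge m$. The Jacobian of (1) at $s=0$ is $c$, and $0$ is interior to every range. By the implicit function theorem, the solutions near $0$ form a manifold of dimension $k-m+1\ge1$. The pipeline is usable. Three cases remain.

*Case 1: $m=2$ and $k=1$.* Equation (1) forces $s_1=0$.

*Case 2: $m=3$ and $c$ has rank 1.* The three vectors of pass rates are collinear. Rename the groups so that $\tau_{B1}=\lambda\tau_{A1}+(1-\lambda)\tau_{C1}$ with $0<\lambda<1$. Then
$$M_B^j=\lambda M_A^j+(1-\lambda)M^j_C\ge(M_A^j)^\lambda(M_C^j)^{1-\lambda}.$$
Fairness forces equality at every stage, so $M_A^j=M_C^j$. Since no column is zero, $\tau^j_{A1}\ne\tau^j_{C1}$. Hence every test is bypassed.

*Case 3: $m=3$, $k=2$ and $c$ has rank 2.* If one $s_j$ vanishes, so does the other. Otherwise (1) is equivalent to
$$c_{X2}/s_1+c_{X1}/s_2=-c_{X1}c_{X2}\qquad(X=B,C).$$
This is a nonsingular linear system in $1/s_1$ and $1/s_2$. We solve it and check that the solution has nonzero entries whose reciprocals lie in the allowed ranges. ∎

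### 3.2 Four Groups

We use a variant of Subset Product, with the usual encoding by primes [12]. Write $a(S)=\prod_{j\in S}a_j$.

**Lemma 3.2 (Unit Product).** *Fix $\zeta\in(0,\frac12]$. Given positive rationals $a_1,\dots,a_n\neq1$ with $\sum_j|\ln a_j|\le\zeta$, it is NP-hard to decide whether $a(S)=1$ for some nonempty $S$.*

*Proof.* Take an instance of the NP-complete problem Exact Cover by 3-Sets [12], with $N$ elements and $n-1$ triples. Let $p_1,\dots,p_N$ be the first primes above $1+(3n+N)/\zeta$, and let $r_i=p_i/(p_i-1)$. The $r_i$ are multiplicatively independent, because the largest $p_i$ in a relation could not cancel.

For $j<n$, let $a_j$ be the product of the $r_i$ over triple $j$. Let $a_n=\prod_ir_i^{-1}$. The bound on $\sum_j|\ln a_j|$ follows from $\ln r_i\le1/(p_i-1)$. A nonempty $S$ has $a(S)=1$ exactly when $n\in S$ and the rest of $S$ is an exact cover. ∎

Let $1/\sigma$ be the product of the denominators of the $a_j$. Every subset product $y$ lies in $[\frac12,2]$, and if $y\ne1$ then
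$$|y-1|\ge\sigma\qquad\text{and}\qquad \sigma^2/2\le y+1/y-2\le1. \tag{2}$$

The reduction rests on the identity
$$\bigl(1+(a-1)s\bigr)\bigl(1+(1/a-1)s\bigr)=1+(a+1/a-2)\,s(1-s).$$
The right side equals 1 at $s=0$ and $s=1$, and exceeds 1 in between. Three groups would therefore force every test to be bypassed or fully used, if the firm could not compensate by favoring those who fail a test ($s<0$). The fourth group prevents that compensation.

**Theorem 3.3 (Four Groups).** *For $m=4$, it is NP-hard to distinguish pipelines that have a fair policy of precision 1 from pipelines that are not usable.*

*Proof.* Given a Unit Product instance, set
$$b_j=a_j+1/a_j-2,\qquad k=n+2,\qquad K=64k^2/\sigma^3,\qquad z=\tfrac13(1+K)^{-n}.$$
These numbers have polynomial bit length. Build the clean pipeline with reference group $A$ and the following coefficients.

| test | $c_{Bj}$ | $c_{Cj}$ | $c_{Dj}$ |
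|---|---|---|---|
| $j\le n$ | $a_j-1$ | $1/a_j-1$ | $Kb_j$ |
| $n+1$ | $0$ | $-(1-z)/K$ | $-(1-z)$ |
| $n+2$ | $0$ | $2/K$ | $2$ |

Put $w_j=b_js_j(1-s_j)$ for $j\le n$, and $w_j=c_{Cj}s_j$ for $j>n$. After multiplying the equation for $C$ by the equation for $B$, system (1) becomes
$$\prod_{j\le n}\bigl(1+(a_j-1)s_j\bigr)=1, \tag{3}$$
$$\prod_{j\le k}(1+w_j)=1, \tag{4}$$
$$\prod_{j\le n}(1+Kb_js_j)\prod_{j>n}(1+Kw_j)=1. \tag{5}$$

**Yes instances.** Suppose $a(S)=1$ with $S\neq\emptyset$. For $j\le n$, set $s_j=1$ on $S$ and $s_j=0$ elsewhere. Then (3) holds and $w_1=\dots=w_n=0$.

Move $s_{n+1}$ from 0 to 1, and keep (4) true by setting $w_{n+2}=-w_{n+1}/(1+w_{n+1})\in[0,2/K]$. The left side of (5) starts above 1 and ends at most $(1+K)^n\cdot z\cdot3=1$. So it equals 1 at some point. The policy there is fair and fully uses a test.

**No instances.** Let $s$ solve (3)–(5). We show first that $s_1,\dots,s_n$ are small, and then that $s=0$.

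The factors of (5) are positive. For $j\le n$ this gives $b_js_j>-1/K$, so $s_j>-1$ by (2). It follows that $w_j>-2/K$ for all $j\le k$. By (4),
$$1+w_j\le(1-2/K)^{-k}\le1+4k/K.$$
For $j\le n$ we conclude that $|s_j(1-s_j)|\le 8k/(K\sigma^2)=\sigma/(8k)$. Thus $s_j$ is within $\delta=\sigma/(4k)$ of 0 or of 1.

Let $S$ be the set of $j\le n$ with $s_j$ near 1. Each factor of (3) is between $1-\delta$ and $1+\delta$ times its rounded value, which is $a_j$ for $j\in S$ and 1 otherwise. Hence $|a(S)-1|\le2n\delta<\sigma$. By (2), $a(S)=1$, so $S$ is empty. In particular $|s_j|\le\frac12$ for all $j\le n$.

Since $(1-2/K)^{K-2}\ge\frac18$, Taylor's theorem gives
$$(1+w)^K\ge1+Kw+\tfrac1{16}K(K-1)w^2\qquad\text{for }w>-2/K.$$
For $j>n$, this says that $(1+w_j)^K\ge1+Kw_j$, strictly unless $s_j=0$. For $j\le n$ we have $w_j^2\ge b_j^2s_j^2/4$, so
$$(1+w_j)^K\ge1+Kb_js_j+Kb_js_j^2\Bigl(\frac{(K-1)b_j}{64}-1\Bigr).$$
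The last bracket is positive, because $(K-1)b_j\ge K\sigma^2/4\ge16k^2>64$.

Thus the $K$-th power of each factor of (4) is at least the matching positive factor of (5), with equality only when $s_j=0$. Both products equal 1, so $s=0$. ∎

### 3.3 Five Groups: Nearly Perfect or Useless

The fair policy in Theorem 3.3 has very small recall. With one more group, even an almost perfect policy is hard to detect.

**Theorem 3.4 (Five Groups).** *Fix $\eta\in(0,1)$. For $m=5$, it is NP-hard to distinguish pipelines that have a fair policy with precision 1 and recall at least $1-\eta$ from pipelines that are not usable.*

*Proof.* Take a Unit Product instance with $\zeta=\eta/2$. Let $g_j=\max(a_j,1/a_j)$, $h_j=(1+g_j)/2$ and $\lambda=\prod_jg_j^{-1}$. If $a_j>1$, give test $j$ the qualified pass rates
$$g_j^{-2}\,(g_j^2,\ 1,\ h_j,\ g_jh_j,\ 1)$$
for groups $(A,B,C,D,E)$. If $a_j<1$, use the same vector with its first two entries swapped. Add two tests with rates $(1,1,\lambda,\lambda,1)$ and $(\lambda,\lambda,1,\lambda,1)$.

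**Yes instances.** Suppose $a(S)=1$ with $S\ne\emptyset$. Let $P=\prod_{j\in S}g_j$ and $H=\prod_{j\in S}h_j$. Fully use the tests in $S$ and bypass the other tests $j\le n$. After $n$ stages the true positive rates are $P^{-2}(P,P,H,PH,1)$.

Since $\lambda\le1/P\le1/H\le1$, pairs of the form $(1,\pi_0)$ give the last two stages the rates $(1,1,\frac1H,\frac1H,1)$ and $(\frac1P,\frac1P,1,\frac1P,1)$. Every group then has rate $P^{-2}\ge\exp(-2\zeta)\ge1-\eta$. The precision is 1.

**No instances.** Consider a fair policy and a stage $j\le n$. Put $x=(\pi_1^j-\pi_0^j)/g_j^2$ and $y=\pi_0^j$. Expanding, with $g=g_j$ and $h=(1+g)/2$, gives
$$(x+y)(ghx+y)^2-(g^2x+y)(hx+y)^2=\tfrac12h(g-1)^3x^2y .$$
Multiplying by $M_E^j=x+y>0$ yields
$$(M_D^jM_E^j)^2\ge M_A^jM_B^j(M_C^j)^2,$$
with equality only if test $j$ is bypassed ($x=0$) or fully used ($y=0$). For the last two tests, the two sides are identically equal.

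By fairness, the products of the two sides over all stages are equal. So every test $j\le n$ is bypassed or fully used. If $S$ is the set of those fully used, then $1=M_A/M_B=a(S)^2$, so $S$ is empty. Finally, $M_A=M_D$ forces test $n+1$ to be bypassed, and $M_A=M_E$ does the same for test $n+2$. ∎

Since $f_\alpha\le1$, the policy $\mathsf{bypass}$ approximates $f_\alpha$ within the factor $1-\alpha+\alpha Q$. By Theorem 3.4, any larger constant factor is NP-hard to achieve for five groups.

**Remark 1.** Theorems D.3 and D.4 in the arXiv version of [4] state an FPTAS for blind Equal Opportunity policies with any constant number of groups. The objectives are $\mathrm{recall}+\alpha\,\mathrm{precision}$ and $1/\mathrm{recall}+\alpha/\mathrm{precision}$. If Equal Opportunity is exact, as it is defined there, either statement together with Theorem 3.4 implies P = NP.

The gap is that the dynamic program records only a lower bound on each group's true positive rate. A group-aware policy can equalize the rates afterwards, by discarding applicants at random from the groups that are ahead. A blind policy cannot. The group-aware results of [4] are not affected.

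## 4 Many Groups: Universality of the Set of Fair Policies

We now let the number of groups grow. Each group contributes one equation of the form (1), and we show that these equations can simulate arbitrary arithmetic.

**Theorem 4.1 (Universality).** *Let $Z$ be the set of common zeros in $[0,1]^n$ of given integer polynomials, with exponents written in unary. Let $\eta\in(0,1)$ be rational. In polynomial time one can construct a clean pipeline with the following properties.*

1. *The set $\mathcal F$ consists of the isolated point $\mathsf{bypass}$ and a homeomorphic copy of $Z$.*
2. *The coordinates of a point of $Z$ and the probabilities of its policy generate the same field over $\mathbb Q$.*
3. *Every policy in the copy of $Z$ has precision 1 and recall at least $1-\eta$.*

*Proof.* **Step 1: adding a zero solution.** Write each equation as $P=P'$, where $P$ and $P'$ are nonzero polynomials in $v_1,\dots,v_n$ with nonnegative integer coefficients. Introduce a variable $e$ to stand for the constant 1. Compute $P$ and $P'$ from $e,v_1,\dots,v_n$ by polynomially many additions and multiplications, with one new variable per operation, and equate the outputs. Add variables $\bar v_i$ and the constraints
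$$e\cdot e=e,\qquad e\cdot v_i=v_i,\qquad v_i+\bar v_i=e,\qquad e,v_i,\bar v_i\le1 .$$
We call $e$, the $v_i$ and the $\bar v_i$ the *capped* variables.

If $e=0$, every variable is 0, and this is a solution. The solutions with $e=1$ correspond bijectively to the points of $Z$. All their values lie in $[0,H]$, for a computable integer $H\ge1$ of polynomial bit length.

Multiply every variable by a number $\gamma\in(0,1/H]$, chosen below. The equations now have the forms $x=y$, $x+y=z$ and $xy=\gamma z$, and the caps become $\gamma$.

**Step 2: passing to products.** Call an equation *elementary* if each side is a product of at most two factors $1+ax$, with rational $a\in(0,1]$ and no variable repeated within a side. Using fresh variables each time, make the following replacements.

- Replace $x=y$ by $1+x=1+y$.
- Replace $x+y=z$ by
$$(1+x)(1+w)=1+y,\qquad(1+x)(1+w/2)=1+z/2.$$
Given the first equation, the left side of the second is $1+(x+y)/2$.
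- Replace $xy=\gamma z$ by
$$1+y'=1+y,\qquad(1+x)(1+y')=1+p,\qquad1+r=1+\gamma z,$$
together with $x+y=t$ and $t+r=p$, which are encoded as in the previous item. These say that $x+y+xy=x+y+\gamma z$.

Finally, replace each elementary equation $L=R$ by the two equations $L\cdot(1+o)=1$ and $R\cdot(1+o)=1$, with a fresh variable $o$.

Every solution of the new system that respects the caps restricts to a solution from Step 1. Conversely, every solution from Step 1 extends uniquely. Indeed, $y',p,r,t$ are polynomials in the old variables with values in $[0,3\gamma H]$, while $w=(y-x)/(1+x)$ with $x\ge0$, and $o=1/R-1$ with $1\le R\le1+3\gamma H$.

The extension is continuous and rational over $\mathbb Q$, and it sends zero to zero. Every variable has absolute value at most $3\gamma H$. The total number $k$ of variables does not depend on $\gamma$, so we may set $\gamma=\eta/(3kH)$.

**Step 3: the pipeline.** Name the variables $x_1,\dots,x_k$ and create one test for each. Let $\gamma_j=\gamma$ if $x_j$ is capped, and $\gamma_j=1$ otherwise. Give the reference group the qualified pass rates $1/(1+\gamma_j)$.

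Each equation has the form $\prod_j(1+a_jx_j)=1$ with $a_j\in[0,1]$. Create a group for it with qualified pass rates $(1+\gamma_ja_j)/(1+\gamma_j)$.

Under the substitution $x_j=\gamma_js_j$, system (1) is exactly our system, and the range of $x_j$ is $[-1,\gamma_j]$. These ranges enforce the caps and exclude none of the solutions above. This proves the first two claims.

In a nonzero solution the scaled variable $e$ equals $\gamma$, so its test is fully used and the precision is 1. Only uncapped variables can be negative. Observation 2.3 therefore gives $M_A^j=1/(1+|x_j|)$ for all $j$. The recall is at least $1-\sum_j|x_j|\ge1-\eta$. ∎

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

**Corollary 4.2.**

1. *Usability is $\exists\mathbb R$-complete. It remains hard under the promise that a usable pipeline has a fair policy with precision 1 and recall at least $0.99$.*
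2. *Every compact semialgebraic set is homeomorphic to $\mathcal F\setminus\{\mathsf{bypass}\}$ for some pipeline.*
3. *For every real algebraic number $\theta$, some pipeline has exactly one fair policy besides $\mathsf{bypass}$, and its probabilities generate $\mathbb Q(\theta)$.*

*Proof.* For the first claim, membership follows from (1). It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[\frac12,2]^n$ [1]. Rescale to the unit cube and apply Theorem 4.1.

For the second, every compact semialgebraic set is homeomorphic to a finite simplicial complex [5, Section 9.2]. A complex on $n$ vertices is the subset of $[0,1]^n$ on which $\sum_iv_i=1$ and $\prod_{i\in F}v_i=0$ for every non-face $F$.

For the third, isolate $\theta$ from the other roots of its minimal polynomial by a rational interval, and rescale that interval to $[0,1]$. ∎

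## 5 Pipeline Efficiency: Maximizing Precision and Recall with a Blind Policy

### 5.1 Inapproximability for Three Groups

With three groups we can tell whether the tests can be used, but it is hard to tell whether they can be used well. This holds even for a firm that remembers every test result.

A *blind rule* is a function $\varphi$ that interviews an applicant with probability $\varphi(S)$ when $S$ is the set of tests they pass. Every policy is a blind rule. Rates, fairness and precision are defined for rules in the same way.

**Theorem 5.1 (Hardness of Precision).** *Fix a rational $\eta\in(0,1)$ with $(1+\eta)Q<1$. For $m=3$, it is NP-hard to distinguish pipelines that have a fair policy of precision 1 from pipelines in which every fair blind rule has precision at most $(1+\eta)Q$.*

*Proof.* Take a Unit Product instance and let $\delta=\eta\sigma^2/(24n)$. Give test $j$ the qualified pass rates $(\delta,\delta a_j,\delta/a_j)$ for groups $(A,B,C)$. If $a(S)=1$ with $S\neq\emptyset$, then fully using $S$ and bypassing the rest is fair and has precision 1.

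Suppose there is no such set. Let $P_X(S)$ be the probability that a qualified member of $X$ passes exactly the tests in $S$. All pass rates are at most $2\delta$. With $y=a(S)$, we get
$$P_B(S)+P_C(S)-2P_A(S)\ge\delta^{|S|}\bigl((y+1/y)(1-2n\delta)-2\bigr)\ge\delta^{|S|}\bigl(y+1/y-2-\eta\sigma^2/4\bigr).$$
By (2), this is at least $\delta^{|S|}\sigma^2/4$ when $S\neq\emptyset$. For $S=\emptyset$ it is at least $-\eta\sigma^2/4$.

Multiply by $\varphi(S)$ and sum over $S$. For a fair rule the left side sums to 0, so $\sum_{S\ne\emptyset}\varphi(S)\delta^{|S|}\le\eta\,\varphi(\emptyset)$. Hence $0<M_A\le(1+\eta)\varphi(\emptyset)$.

Unqualified applicants fail every test, so $N_X=\varphi(\emptyset)$ for all $X$. The precision is therefore at most $(1+\eta)Q/\bigl((1+\eta)Q+1-Q\bigr)\le(1+\eta)Q$. ∎

### 5.2 An Exactly Fair FPTAS for Two Groups

With two groups there is only one fairness equation, and a small violation can be repaired by easing off the tests that favor the leading group. For the repair to be cheap, the violation must be small *relative to the total bias of those tests*. Our dynamic program tracks that quantity.

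**Theorem 5.2 (FPTAS for Two Groups).** *For $m=2$ and any $\alpha\in[0,1]$, one can compute a rational fair policy whose value $f_\alpha$ is at least $1-\epsilon$ times that of every fair policy. The running time is polynomial in the input size, $1/\epsilon$ and $1/Q$.*

We treat small and large recall separately, using two lemmas proved in Appendix A.

**Lemma 5.3.** *For $m=2$, in time polynomial in the input size and $1/\epsilon$, one can compute a rational fair policy whose precision is at least $1-\epsilon$ times that of every fair policy.*

**Lemma 5.4.** *For $m=2$ and $\beta\in(0,1)$, in time polynomial in the input size and $1/\beta$, one can compute a list of rational fair policies with the following property. For every fair policy of recall at least $\beta$, some listed policy has rates $M_A,N_A,N_B$ within $\beta$ of that policy's rates.*

*Proof of Theorem 5.2.* Set $\beta=Q\epsilon^2/2$. Return the best of $\mathsf{bypass}$ and the policies from the two lemmas, and call its value $V$. Let $\pi$ be any fair policy, with recall $M$.

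If $M\ge\epsilon$, some listed policy has recall at least $M-\beta\ge(1-\epsilon)M$. Its precision is at least that of $\pi$ times
$$\frac{1-\beta/M}{1+\beta/(QM)}\ge1-\epsilon.$$

If $M<\epsilon$, then $(1-\alpha)M\le\epsilon f_\alpha(\mathsf{bypass})\le\epsilon V$. By Lemma 5.3, $f_\alpha(\pi)\le\epsilon V+V/(1-\epsilon)$.

In both cases $V\ge(1-\epsilon)^2f_\alpha(\pi)$. Running the algorithm with $\epsilon/2$ completes the proof. ∎

## 6 Alternate Models

### 6.1 Drawing a Policy for Each Applicant

A *mixture* draws a blind policy at random for each applicant before the first test, and then follows it. Its rates are the averages of the rates of its policies. A mixture uses neither group membership nor earlier test results. The only change is that the stages share a random draw, and this is enough to remove the hardness of Theorem 3.4.

Call a policy *deterministic* if each of its pairs lies in $\{0,1\}^2$. Policies in this subsection need not be normalized.

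**Theorem 6.1 (Exactly Fair Mixtures).** *Fix $m$. Given rational $r\in(0,1]$ and $\epsilon\in(0,1)$, let $\mathrm{OPT}$ be the least value of $\sum_Xu_XN_X$ over fair mixtures with recall at least $r$. In time polynomial in the input size and $1/\epsilon$, one can compute a fair mixture of at most $m+1$ deterministic policies with recall at least $(1-\epsilon)r$ and $\sum_Xu_XN_X\le\mathrm{OPT}+\epsilon$.*

*Proof.* Let $\mathcal K\subset\mathbb R^{2m}$ be the set of rate vectors $(M_X,N_X)_X$ of mixtures. Rates are multilinear in the stage pairs, so $\mathcal K$ is the convex hull of the vectors of deterministic policies. It contains $\mathbf 0$ and $\mathbf 1$. Let $\mathcal B=\mathrm{conv}(\mathcal K\cup-\mathcal K)$.

**A lottery lies well inside $\mathcal K$.** Consider a policy with rate vector $z$. The probabilities of rejection at stage $j$ form the rate vector of another policy: follow the first policy before stage $j$, use the complementary probabilities at $j$, and bypass afterwards. Summing over $j$ shows that $(\mathbf 1-z)/k\in\mathcal K$. By convexity this holds for all $z\in\mathcal K$. Also $(\mathbf 1+z)/2\in\mathcal K$. Since $\mathbf 0\in\mathcal K$, we obtain
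$$\tfrac1{2k}(\mathbf 1+\mathcal B)\subseteq\mathcal K. \tag{6}$$

**A short list of policies.** We build deterministic policies one stage at a time. At each stage, extend every stored prefix in all four ways. Among the resulting rate vectors, choose by enumeration a basis $b_1,\dots,b_d$ of their span with maximum volume. By Cramer's rule, all the vectors have coordinates in $[-1,1]$ in this basis. Divide this cube into cells of side $\epsilon/(4mk^2)$, and keep one prefix from each nonempty cell. Since $d\le2m$, this takes polynomial time.

A prefix differs from its representative by $\sum_ic_ib_i$ with $\sum_i|c_i|\le\epsilon/(2k^2)$. Completing the policy multiplies rate vectors coordinatewise by a fixed vector, and this sends each $b_i$ into $\mathcal K$. So one replacement changes the final rate vector by an element of $\frac{\epsilon}{2k^2}\mathcal B$. If $\mathcal K'$ is the convex hull of the final list, then $k$ replacements give
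$$\mathcal K\subseteq\mathcal K'+\tfrac\epsilon{2k}\mathcal B. \tag{7}$$

**Exact fairness.** Write $h$ for support functions. For every direction $v$, (7) and (6) give
$$h_{\mathcal K'}(v)\ge h_{\mathcal K}(v)-\tfrac{\epsilon}{2k}h_{\mathcal B}(v)\ge(1-\epsilon)h_{\mathcal K}(v)+\tfrac\epsilon{2k}\langle v,\mathbf 1\rangle .$$
Thus $(1-\epsilon)z+\frac\epsilon{2k}\mathbf 1\in\mathcal K'$ for every $z\in\mathcal K$. If $z$ is an optimal fair vector, this point is exactly fair and meets both bounds in the theorem.

It remains to minimize $\sum_Xu_XN_X$ over weights on the list. The constraints are that the weights sum to 1, the $m-1$ fairness equations hold, and the recall is at least $(1-\epsilon)r$. This is a linear program, and a basic optimal solution has at most $m+1$ nonzero weights. ∎

### 6.2 Approximate Equal Opportunity

Our hardness results for a fixed number of groups rely on exact equality. With many groups, hardness survives any constant tolerance. Call a rule *$\kappa$-fair* if $0<\max_XM_X\le\kappa\min_XM_X$. The four-fifths rule for true positive rates is $\kappa=5/4$.

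**Theorem 6.2 (Hardness under a Tolerance).** *Fix rationals $\kappa\ge1$ and $\eta\in(0,1)$ with $(1+\eta)\kappa Q<1$. When $m$ is part of the input, it is NP-hard to distinguish pipelines that have an exactly fair policy of precision 1 from pipelines in which every $\kappa$-fair blind rule has precision at most $(1+\eta)\kappa Q$.*

*Proof.* Take an Exact Cover instance with $N$ elements and $n-1$ triples. For $j<n$, let $d_{ij}\in\{0,1\}$ indicate whether element $i$ lies in triple $j$. Let $d_{in}=-1$. Set $m=2N+1$, $L=4m\kappa/\eta$ and $\delta=1/(2nL)$.

Create a group $A$, and two groups $B_i$ and $C_i$ for each element. Their qualified pass rates on test $j$ are $\delta$, $\delta L^{d_{ij}}$ and $\delta L^{-d_{ij}}$. Fully using an exact cover together with test $n$, and bypassing the rest, is fair and has precision 1.

If there is no exact cover, every nonempty $S$ has $\sum_{j\in S}d_{ij}\neq0$ for some $i$. All pass rates are at most $1/(2n)$, so $\sum_XP_X(S)\ge L\delta^{|S|}/2$. For a $\kappa$-fair rule $\varphi$, it follows that
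$$M_A-\varphi(\emptyset)\le\sum_{S\neq\emptyset}\varphi(S)\delta^{|S|}\le\frac2L\sum_XM_X\le\frac\eta2M_A .$$
Hence every $M_X$ is at most $(1+\eta)\kappa\,\varphi(\emptyset)$, while every $N_X$ equals $\varphi(\emptyset)$. The bound on precision follows as in Theorem 5.1. ∎

## 7 Conclusions

On every hard instance in this paper, a firm that sees group membership can reach precision 1 with the Opportunity Ratio policy of [4]. Blindness therefore has a computational price in addition to its known price in efficiency. From three groups on it is hard to approximate the best precision, and from four groups on it is hard to know whether the tests can be used at all. For a few groups and moderate recall, the computational price can be avoided by assigning applicants at random among a few policies.

These are worst-case results, and the hard instances for three and four groups have very small recall. We leave open whether a single blind policy can be efficiently optimized for three or four groups when its recall must be at least a constant.

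## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is ∃ℝ-complete. STOC 2018.

[2] P. Agarwal, S. Har-Peled and K. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.

[3] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC 2004.

[4] A. Blum, K. Stangl and A. Vakilian. Multi stage screening: enforcing fairness and maximizing efficiency in a pre-existing pipeline. FAccT 2022; arXiv version, March 2022.

[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] A. Bower, S. Kitchen, L. Niss, M. Strauss, A. Vargas and S. Venkatasubramanian. Fair pipelines. arXiv:1707.00391.

[7] L. Cohen, Z. Lipton and Y. Mansour. Efficient candidate screening under multiple tests and implications for fairness. arXiv:1905.11361.

[8] R. Datta. Universality of Nash equilibria. *Mathematics of Operations Research*, 2003.

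[9] C. Dwork and C. Ilvento. Fairness under composition. ITCS 2019.

[10] V. Emelianov, G. Arvanitakis, N. Gast, K. Gummadi and P. Loiseau. The price of local fairness in multistage selection. IJCAI 2019.

[11] Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235.

[12] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[13] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.

[14] O. Ibarra and C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.

[15] S. Junges, J.-P. Katoen, G. Pérez and T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Computer and System Sciences*, 2021.

[16] J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. arXiv:1609.05807.

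[17] N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 1988.

[18] N. Okati, S. Tsirtsis and M. Gomez Rodriguez. On the within-group fairness of screening classifiers. ICML 2023.

[19] N. Vlassis, M. Littman and D. Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Computation Theory*, 2012.

[20] B. Woodworth, S. Gunasekar, M. Ohannessian and N. Srebro. Learning non-discriminatory predictors. arXiv:1702.06081.

## Appendix A: Proofs from Section 5

*Proof of Lemma 5.3.* Scaling does not affect precision, so write the pair at stage $j$ as $(1-\theta_j,\theta_j)$. Let $R_j=M_A^j/M_B^j$ and $\nu_{Xj}=N_X^j/M_X^j$. Both are linear-fractional in $\theta_j$. Each $\nu_{Xj}$ is increasing, because $\tau^j_{X0}<\tau^j_{X1}$. The ratio $R_j$ is increasing if $\tau^j_{A1}<\tau^j_{B1}$, and nonincreasing otherwise.

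For a fair policy, the reciprocal of precision is
$$C(\theta)=1+\frac1Q\sum_Xu_X\prod_j\nu_{Xj}(\theta_j).$$

**A relaxation.** Name the groups so that $\prod_jR_j(0)\le1$, and relax fairness to $\prod_jR_j(\theta_j)\ge1$. Given a relaxed solution, lower the $\theta_j$ to zero one at a time, and stop when the product reaches 1. This gives a fair policy without increasing $C$. The stopping point solves a linear equation, so it is rational if the relaxed solution is. It therefore suffices to solve the relaxation.

In the relaxation we may fix $\theta_j=0$ whenever $R_j$ is nonincreasing. Every other $\theta_j$ may be capped at the least value with $R_j(\theta_j)\prod_{i\ne j}R_i(0)\ge1$, if there is one. Such a value exists, and is below 1, when $\tau^j_{B1}=1$. On the remaining ranges, each $M_X^j$ is at least a positive rational of polynomial bit length. So all $\nu_{Xj}$ are at most some $U\ge1$ of polynomial bit length.

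**The dynamic program.** Let $\delta=\epsilon/(4k)$ and $\nu_{\min}=\epsilon Q/(4U^k)$. An *option* at stage $j$ is a pair of upper bounds on $\nu_{Aj}$ and $\nu_{Bj}$, each a power of $1+\delta$ in $[\nu_{\min},(1+\delta)U]$. It uses the largest allowed $\theta_j$ that meets both bounds, and is discarded if there is none.

For each pair of exponent sums, dynamic programming over the stages finds the options that maximize $\prod_jR_j$. There are polynomially many such pairs. Among the results with $\prod_jR_j\ge1$, we return the one with least $C$.

Let $\theta^*$ be any relaxed solution in the allowed ranges. Round each $\max(\nu_{Xj}(\theta_j^*),\nu_{\min})$ up to a power of $1+\delta$. The corresponding options have $\theta_j\ge\theta_j^*$, so the table entry for their exponent sums is feasible. For each group, the product of the bounds is at most
$$(1+\delta)^k\Bigl(\prod_j\nu_{Xj}(\theta^*_j)+\nu_{\min}U^k\Bigr).$$
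The returned cost is thus at most $(1+\delta)^k(1+\epsilon/4)\,C(\theta^*)\le C(\theta^*)/(1-\epsilon)$. ∎

*Proof of Lemma 5.4.* Parametrize a normalized policy by $t_j=\pi_1^j-\pi^j_0\in[-1,1]$. On each side of 0, every stage rate has the form $1-|t_j|d$ with $d\in[0,1]$. So changing each $t_j$ by at most $x$ changes each overall rate by at most $kx$.

Let $\Delta_j=|\tau^j_{A1}-\tau^j_{B1}|$. Let $\Delta$ be the least nonzero $\Delta_j$, or 1 if there is none. A stage *favors* the group with the strictly larger $M_X^j$. Define
$$e_j(t_j)=\frac{\Delta_j|t_j|}{\min(M_A^j,M_B^j)},\qquad E_X=\prod_{j\text{ favors }X}(1+e_j)-1 .$$
Then $M_A/M_B=(1+E_A)/(1+E_B)$, so fairness means $E_A=E_B$. The form of the stage rates gives two facts.

- **(a)** $e_j(\lambda t)\le\lambda e_j(t)$ for $\lambda\in[0,1]$.
- **(b)** $e_j(\lambda t)\ge(1-2\delta/\beta)\,e_j(t)$ for $\lambda\in[1-\delta,1]$, provided $M_A^j,M_B^j\ge\beta$ at $t$.

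Set $\delta=\beta^2/(8k^2)$. Our grid consists of 0 and the numbers $\pm(1-\delta)^i$, from $i=0$ to the first $i$ with $(1-\delta)^i\le\delta^2\Delta$. Let $t^*$ be a fair policy with recall at least $\beta$, and write $E^*$ for its common value of $E_A$ and $E_B$.

**Step 1: rounding.** Suppose $E^*\le\delta\Delta$. Then $|t_j^*|\le\delta$ whenever $\Delta_j\neq0$. Set those coordinates to 0, and round the others toward 0 on the grid. The result has $E_A=E_B=0$.

If instead $E^*>\delta\Delta$, round every coordinate toward 0. A coordinate that becomes 0 had $e_j\le\delta^2\Delta/\beta\le\delta\min(E^*,1)/\beta$. Removing it lowers $E_X$ by at most $e_j(1+E^*)\le2\delta E^*/\beta$.

The other coordinates are covered by (b). Since $E_X$ is a polynomial of degree at most $k$ in the $e_j$ with nonnegative coefficients, rounding them multiplies $E_X$ by at least $1-2k\delta/\beta$. So both $E_A$ and $E_B$ end in $[(1-4k\delta/\beta)E^*,\,E^*]$.

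In either case each coordinate moves by at most $\delta$, and all stage true positive rates remain at least $\beta$.

**Step 2: the dynamic program.** Extend prefixes one stage at a time, using only grid values with $M_A^j,M_B^j\ge\beta$. The state of a prefix is $(E_A,E_B,M_A,N_A,N_B)$. After each stage, keep one prefix per cell. Cells have width $\delta$ in the last three coordinates. In the first two they have ratio $1-\delta$, with a separate cell for 0. Nonzero values of $E_X$ lie between $(1-\delta)\delta^2\Delta^2$ and $\beta^{-k}$, so there are polynomially many cells.

Multiplying by a stage rate does not increase additive error. The update $E\mapsto(1+e)E+e$ does not increase multiplicative error. By induction, some final policy has rates within $k\delta$ of the rounded policy's rates, and each of its $E_X$ is within a factor $(1-\delta)^{\pm k}$ of the rounded value. This policy satisfies
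$$\min(E_A,E_B)\ge\lambda\max(E_A,E_B),\qquad\text{where }\lambda=1-6k\delta/\beta. \tag{8}$$

**Step 3: exact repair.** Take each final policy that satisfies (8), say with $E_A\ge E_B$. For the stages that favor $A$, move $t_j$ continuously to $\lambda t_j$, one stage at a time. This leaves $E_B$ unchanged.

As a polynomial in the $e_j$, $E_A$ has nonnegative coefficients and no constant term. So by (a), completing all the moves would multiply it by at most $\lambda$. By (8), we reach $E_A=E_B$ along the way. The stopping point solves $M_A=M_B$, which is linear in the coordinate being moved, so it is rational. We add this fair policy to the list.

For the policy that tracks $t^*$, the three steps change each rate by at most $2k\delta+k(1-\lambda)\le8k^2\delta/\beta=\beta$. ∎
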